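# How Many Bingo Cages Does It Take to Reveal Beliefs?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether posterior beliefs can be recovered from answers to "which is more likely?" questions played for a fixed prize. The subject may distort the prior and the sample, make random errors in calculating a posterior, and make further random errors in acting on it. With two hypotheses, beliefs cannot be recovered. With three, we prove that three binary questions nonparametrically identify the distortion and both error distributions if and only if the decision error is not uniform. In the exceptional case the observationally equivalent subjects form one explicit family, generated by the positive stable laws, whose members all have the same mean beliefs. Mean beliefs remain identified in heterogeneous populations with arbitrarily dependent errors. They equal a ratio of two treatment effects and can be estimated from one yes/no answer per subject. Finally, when prior weights enter as powers, a third hypothesis makes high decision efficiency a guarantee of nearly Bayesian beliefs.

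## 1 Introduction

We study what binary choices reveal about the beliefs of a human or artificial decision maker. In the experiments of Grether (1980) and El-Gamal and Grether (1995), one of two bingo cages is selected at random, a sample is drawn from it, and the subject names the more likely cage. The task requires no numerical report and no scoring rule. This matters because the mechanisms used to elicit probabilities can themselves distort reports (Danz, Vesterlund and Wilson, 2022).

Mu, Rawat, Rust, Zhang and Zhong (2025) use this task to ask whether humans or ChatGPT are more Bayesian. Their model has biased updating, a *calculational error* in the posterior, and a *decision error* in the choice. They prove that beliefs are identified if there is no calculational error, the decision error is logistic, and priors can be made arbitrarily extreme. They leave open whether the two errors can be separated. They also find identification so weak in practice that their analysis of binary choices concentrates on whether decisions are efficient, and not on whether beliefs are Bayesian.

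We show that the question about beliefs can be answered by adding one cage. A subject who compares two cages needs only to rank them. A subject who is asked "was it cage 3 or not?" must *add* her beliefs in cages 1 and 2, and the way she adds them exposes their scale.

Consider the two subjects that Mu et al. use to illustrate weak identification. Their updating coefficients are $.8$ and $.008$, their decision noise parameters are $.2$ and $.002$, and their choices between two cages are almost indistinguishable. Give them three cages with priors $(.1,.1,.8)$ and an uninformative sample. The first answers "cage 3" with probability $.90$. The second virtually never does.

Our results show how far this observation goes when the functional forms are unknown. Theorem 1 finds all subjects who behave identically on yes/no questions. There is exactly one ambiguity: a particular kind of decision error can be traded for overreaction combined with stable calculational errors. Theorem 2, the main result, shows that the question "cage 1 or cage 2?" removes this ambiguity unless the decision error is uniform. Theorem 3 gives a formula for mean beliefs in a heterogeneous population, and shows that the mean is the only moment that is always identified. Theorem 4 bounds the distance from Bayesian beliefs by the loss of decision efficiency.

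The paper relates to two literatures. The first identifies random beliefs or tastes from choices. Lu (2016) recovers a distribution of beliefs from choices among acts with lottery payoffs, in the absence of decision errors. Fox, Kim, Ryan and Bajari (2012) identify random coefficients under logit errors. Allen and Rehbeck (2020) allow an unknown error distribution, subject to smoothness and nonvanishing derivatives. Applying these results to beliefs requires continuous variation in payoffs measured in utility. We keep the prize fixed and vary only the prior, which the subject may distort in an unknown way. Our formula for the mean combines the special regressor idea of Lewbel (2000) with the familiar gradient of the log-sum function (McFadden, 1981).

The second literature measures internal beliefs and noise. Acerbi, Ma and Vijayakumar (2014) examine identifiability within a parametric class of Bayesian observers. Drugowitsch, Wyart, Devauchelle and Koechlin (2016) separate inference noise from selection noise parametrically, in tasks with two and three categories. Smolin and Wilder (2026) infer the latent beliefs of language models and fix their scale using verbal reports. Nayebi (2026) notes that optimal answers to fair bets need not determine an agent's predictive probabilities. We know of no earlier result that identifies beliefs and both error distributions nonparametrically from fixed-prize binary choices.

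Section 2 describes the experiments and Section 3 the model. Section 4 treats individual subjects, Section 5 treats heterogeneous populations, and Section 6 concludes. Proofs are in the appendices.

## 2 Decision Theory Background

There are $K$ cages with known contents. The experimenter announces weights $z=(z_1,\dots,z_K)\in(0,\infty)^K$, selects cage $k$ with probability $z_k/\sum_j z_j$, and shows a sample drawn from it. Let $f_k>0$ be the likelihood of that sample under cage $k$.

We hold the cage contents and the sample fixed and vary $z$. For a language model this is done in the prompt. Human subjects can be asked in advance what they would answer after each sample. Every object below may depend in an arbitrary way on the contents and the sample.

**Definition 1. Questions and Decision Rules.** A *question* is an ordered pair $(E,F)$ of disjoint nonempty sets of cages. The subject picks one set and wins a fixed prize if it contains the selected cage. The question is *exhaustive* if $F$ is the complement of $E$. A *decision rule* is the probability $P(E,F\mid z)$ of picking $E$.

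**Definition 2. Bayes Rule and Efficiency.** The Bayesian posterior is $\Pi_k=z_kf_k/\sum_j z_jf_j$. Fix a question and a distribution of $z$. Let $W_P$ be the probability of winning under $P$, and let $W^*$ be its maximum, attained by picking the set with the larger posterior. Following Mu et al., the *efficiency* of $P$ is $\omega_P=W_P/W^*$.

We say that two decision rules *agree* on a question if they coincide on it for all $z$.

## 3 Nonparametric Model of Subject Responses

The subjective posterior of cage $k$ is

$$
Q_k=\frac{w_k(z_k)^{\beta}\,e^{\nu_k}}{\sum_j w_j(z_j)^{\beta}\,e^{\nu_j}},\tag{1}
$$

and $Q(E)=\sum_{k\in E}Q_k$. Each *weighting function* $w_k$ is an unknown increasing bijection of $(0,\infty)$, normalized so that $w_k(1)=1$. The exponent $\beta$ is positive. The random vector $\nu\in\mathbb R^K$ contains the response to the sample, any bias toward a cage, and all calculational errors. Only the differences $\nu_j-\nu_k$ matter, so "the distribution of $\nu$" means their joint distribution. Equation (1) is the additive case of the support representation of Tversky and Koehler (1994), with random supports as in Brenner (2003).

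The subject picks $E$ if and only if

$$
Q(E)-Q(F)\ge\varepsilon,\tag{2}
$$

where $\varepsilon$ is the decision error. If $|\varepsilon|\ge1$, her answer does not depend on her beliefs. We call a response *attentive* if $|\varepsilon|<1$.

**Definition 3. Population.** A population consists of weighting functions $w$ and any joint distribution of $(\beta,\nu,\varepsilon)$ that does not depend on $z$ and has $a:=\Pr\{|\varepsilon|<1\}>0$.

**Definition 4. Subject.** A subject is a population in which $\beta=1$, the errors $\nu$ and $\varepsilon$ are independent, and the distribution function $\Phi$ of $\varepsilon$ satisfies

$$
\int_{(-1,1)}(1-|t|)^{-\delta}\,d\Phi(t)<\infty\quad\text{for some }\delta\in(0,1).\tag{3}
$$

Her decision rule is $P(E,F\mid z)=\mathbb E\,\Phi(Q(E)-Q(F))$. Two subjects are *identical* if they have the same $w$, the same distribution of $\nu$, and the same $\Phi$ on $(-1,1)$.

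Setting $\beta=1$ is a normalization, since a constant exponent can be absorbed in $w$. Condition (3) holds whenever $\varepsilon$ has a bounded density near $\pm1$. It permits atoms, asymmetry, and the absence of decision errors. Nothing is assumed about the distribution of $\nu$.

Write $\Lambda(t)=1/(1+e^{-t})$. The structural logit model of Mu et al., with a positive coefficient $\beta_2$ on the prior, is the case

$$
K=2,\qquad w_k(z)=z^{\beta_2},\qquad \nu_1-\nu_2\sim N\big(\beta_0+\beta_1\log(f_1/f_2),\,\eta^2\big),\qquad \Phi(t)=\Lambda(t/\sigma).
$$

### 3.1 Why Two Cages Are Not Enough

Put $m_k=\log w_k(z_k)$ and, for attentive responses, $L=\log\frac{1+\varepsilon}{1-\varepsilon}$. An attentive answer to "$k$ or not $k$" is "$k$" exactly when $m_k$ is at least

$$
\Theta_k=\frac1\beta\Big[\log\sum_{j\ne k}e^{\beta m_j+\nu_j}-\nu_k+L\Big].\tag{4}
$$

Distributions involving $L$ or $\Theta_k$ are always taken conditional on attention. Thus

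$$
P(k,\text{not }k\mid z)=\Pr\{\varepsilon\le-1\}+a\Pr\{\Theta_k\le m_k\}.\tag{5}
$$

Letting $m_k\to\pm\infty$ shows that the decision rule determines $\Pr\{\varepsilon\le-1\}$ and $a$, and hence the distribution of $\Theta_k$ when $w$ is given.

If $K=2$, then $\Theta_1=m_2+(\nu_2-\nu_1+L)/\beta$. Multiplying $\log w$, $\nu$ and $L$ by any $\lambda>0$ leaves every choice unchanged and multiplies the subjective log odds by $\lambda$. The same choices are therefore consistent with beliefs near $1/2$ and with beliefs near certainty. With two cages, any identification of the scale of beliefs comes from assumptions on the errors.

### 3.2 Identification of the Weighting Functions

**Lemma 1. Weights are identified up to a power.** *Let $K\ge3$. If two populations agree on "3 or not 3", there is $\lambda>0$ such that $w_k'=w_k^\lambda$ for all $k$.*

The proof, in Appendix A, is in the spirit of the uniqueness theorems for concatenation structures in measurement theory (Cohen and Narens, 1979). It leaves the power $\lambda$ and the two error distributions to be determined.

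## 4 Revealed Beliefs of Individual Subjects

### 4.1 Exhaustive Questions

For $\alpha\in(0,1]$, let $S,S_1,S_2,\dots$ be independent positive stable variables with $\mathbb E e^{-tS}=e^{-t^\alpha}$. They are independent of everything else, and equal to 1 when $\alpha=1$.

**Definition 5. Twins.** The subject $(w',\nu',\Phi')$ is an *$\alpha$-twin* of $(w,\nu,\Phi)$ if $\Phi'(-1)=\Phi(-1)$, $a'=a$, and

$$
w_k'=w_k^{1/\alpha},\qquad
\nu'\overset d=\big(\nu_k/\alpha+\log S_k\big)_{k\le K},\qquad
L\overset d=\alpha\big(L'+\log(S_1/S_2)\big).
$$

A 1-twin is identical to the original subject. For $\alpha<1$, the twin reacts more strongly to information, calculates less reliably, and acts on her beliefs more reliably.

**Theorem 1. Classification of equivalent subjects.** *Let $K\ge3$. For two subjects, the following are equivalent.*

*(a) They agree on "1 or not 1" and on "3 or not 3".*

*(b) They agree on every exhaustive question.*

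*(c) One is an $\alpha$-twin of the other for some $\alpha\in(0,1]$.*

*When these hold, the subjects have the same mean posterior $\mathbb E Q_k$ for every $k$ and $z$.*

The proof is in Appendix B. Although the model has several infinite-dimensional unknowns, two questions determine them up to one number. Further cages and further exhaustive questions do not determine that number. For example, a subject who overreacts by the factor $1/\alpha$, has stable calculational errors, and makes no decision errors is a twin of a subject with exactly Bayesian beliefs.

### 4.2 Identification of Beliefs and Both Errors

The question "1 or 2" is different, because the subject may be fairly sure that the answer is neither. Weight on cage 3 lowers what is at stake without changing the odds of cage 1 against cage 2. This magnifies decision errors relative to calculational errors.

**Theorem 2. Three cages reveal beliefs.** *Let $K\ge3$, and suppose two subjects agree on "1 or not 1", "3 or not 3", and "1 or 2". Then either*

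*(i) they are identical, or*

*(ii) one is an $\alpha$-twin of the other with $\alpha<1$, and $\Phi=\Phi'$ is affine on $(-1,1)$.*

*Conversely, if $\Phi$ is affine on $(-1,1)$, then for every $\alpha\in(0,1)$ the subject has an $\alpha$-twin who agrees with her on all questions. Hence a subject is identified if and only if $\Phi$ is not affine on $(-1,1)$.*

The proof is in Appendix C. It first removes the unknown distribution of $\nu$ by analytic continuation. The remaining condition says that a measure built from $\Phi'$ annihilates an ideal of analytic functions. That ideal has codimension two, which leaves room only for the uniform distribution.

The exception has a behavioral meaning. The rule $\Phi(t)=(1+t)/2$ is probability matching on exhaustive questions. A Bayesian who probability matches cannot be distinguished from twins whose beliefs are nearly always extreme.

**Corollary 1. The structural logit model.** *Let $K\ge3$, $w_k(z)=z^{\beta_2}$ with $\beta_2>0$, and $\Phi(t)=\Lambda(t/\sigma)$, where $\sigma=0$ means $\varepsilon=0$. The three questions identify $\beta_2$, $\sigma$ and the distribution of $\nu$. Among such subjects with $\sigma>0$, any nonempty open set of priors suffices. If $\nu_1-\nu_2$ is normal as in Section 3, two samples with different likelihood ratios $f_1/f_2$ identify all of $(\beta_0,\beta_1,\beta_2,\sigma,\eta)$.*

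A third cage therefore separates the two errors in the model of Mu et al., and it does so without extreme priors.

## 5 Revealed Beliefs of Heterogeneous Populations

We now allow any joint distribution of $(\beta,\nu,\varepsilon)$. For instance, the people who neglect the prior may also be the ones who calculate badly and guess often. We take $K=3$ and use only the question "3 or not 3". Our target is $Q_1/(Q_1+Q_2)$, the belief in cage 1 relative to cage 2. This is the posterior of the original two-cage experiment, provided that introducing cage 3 does not alter the supports of the other two.

### 5.1 A Formula for Mean Beliefs

Write $(m_1,m_2,m_3)=(x,y,c)$ and let $N(x,y,c)$ be the probability of the answer "not 3". Define

$$
b(x-y)=\mathbb E\Big[\frac{Q_1}{Q_1+Q_2}\ \Big|\ |\varepsilon|<1\Big].
$$

The conditioning is needed because people who always guess reveal nothing. It can be dropped when attention is independent of beliefs.

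**Theorem 3. Mean beliefs are a ratio of treatment effects.**

*(a) For every population, all $x,y$, and every $h>0$,*

$$
\frac1h\int_0^h b(x-y+t)\,dt
=\frac{\int_{\mathbb R}[N(x+h,y,c)-N(x,y,c)]\,dc}{\int_{\mathbb R}[N(x+h,y+h,c)-N(x,y,c)]\,dc}.\tag{6}
$$

*Two populations that agree on "3 or not 3" have the same mean attentive belief at every $z$, whether or not their weighting functions are known.*

*(b) Let $g$ be continuous on $[0,1]$. If the attentive mean of $g(Q_1/(Q_1+Q_2))$ is identified for every population, even using all questions, then $g$ is affine.*

Raising the weight of cage 1 makes "not 3" more attractive in proportion to the share of belief that cage 1 holds. Raising both weights has the full effect. The ratio of the two effects is that share.

When $w_k(z)=z$, so that each person raises the prior to her own power $\beta$, equation (6) gives a direct experiment. Assign $n$ independent respondents to each of the arms $(x,y)$, $(x+h,y)$ and $(x+h,y+h)$. Draw $c$ uniformly from $[-R,R]$ for each respondent and ask one question. Let $\hat N_0,\hat N_1,\hat N_2$ be the fractions answering "not 3". Let $\hat B$ be $(\hat N_1-\hat N_0)/(\hat N_2-\hat N_0)$ truncated to $[0,1]$, or zero if the denominator vanishes.

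**Proposition 1. One answer per respondent.** *Let $B$ be the left side of (6) and let $\kappa=\Pr\{\Theta_3(x,y)\notin[-R,R-h]\}$. For every $u>0$, with probability at least $1-6e^{-2u^2}$,*

$$
|\hat B-B|\le4\kappa+\frac{16Ru}{ah\sqrt n}.
$$

For fixed $h$ and suitable $R$, the error is $O_p(n^{-1/2})$ if thresholds are bounded, and $O_p(n^{-1/2}\log n)$ if they have exponential tails. There is no need to estimate types or choose their number.

### 5.2 Efficiency and Bayesian Beliefs

With two cages, a fully efficient subject can have badly distorted beliefs. A third cage rules this out.

Take $w_k(z)=z$ and weights $(e^x,1,e^c)$. The Bayesian threshold is $\Theta^*(x)=\log[(f_1e^x+f_2)/f_3]$. Suppose $(x,c)$ has a density bounded away from zero on a nondegenerate compact rectangle $I\times J$, with $\Theta^*(I)$ in the interior of $J$.

**Theorem 4. Efficient subjects have nearly Bayesian beliefs.** *There is a constant $M$, depending only on the design, such that every population with $w_k(z)=z$ satisfies*

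$$
\int_I\mathbb E\Big(\frac{Q_1}{Q_1+Q_2}-\frac{\Pi_1}{\Pi_1+\Pi_2}\Big)^2dx\le M\,(1-\omega_P),
$$

*where $\omega_P$ is its efficiency on "3 or not 3".*

The expectation is over all responses, so the bound controls both bias and calculational error. The results of this section are proved in Appendix D.

## 6 Conclusion

Two cages cannot reveal beliefs without assumptions on the form of the errors, and three can. Three questions identify a subject's weighting of the prior and both of her error distributions, unless her decision error is uniform. In that case we have described all equivalent subjects, and mean beliefs are still identified. One question recovers mean attentive beliefs in a heterogeneous population.

These results maintain that beliefs are additive, that each prior weight acts on the support of its own cage, and that the error distributions do not vary with the weights. Theorems 1 and 2 also require independent errors whose distributions are the same across questions. They are identification results, and we have not determined how many trials are needed to estimate the full error distributions. The simpler experiment of Section 5 can be run on humans and language models alike, and would compare their beliefs as well as their decisions.

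## Appendix A. Proof of Lemma 1

Write $m_k'=h_k(m_k)$. Each $h_k$ is an increasing homeomorphism of $\mathbb R$ with $h_k(0)=0$. Let $\Theta$ and $\Theta'$ be the two thresholds for cage 3, each on its own scale. If $K>3$, first let $m_j\to-\infty$ for all $j>3$. By (5),

$$
h_3(\Theta(x,y))\overset d=\Theta'(h_1(x),h_2(y)).
$$

Both thresholds increase by $t$ when both arguments do. Fix $t$ and put $g_k=h_k^{-1}(h_k(\cdot)+t)$. Then

$$
g_3(\Theta(x,y))\overset d=\Theta(g_1(x),g_2(y)).\tag{7}
$$

As $y\to-\infty$, $\Theta(x,y)$ decreases strictly to $x+X$, where $X=(\nu_1-\nu_3+L)/\beta$. As $x\to-\infty$, it decreases to $y+Y$, where $Y=(\nu_2-\nu_3+L)/\beta$. Let a subscript $r\in(0,1)$ denote the lower $r$-quantile. Quantiles commute with $g_3$, so (7) and its limits give

$$
\begin{gathered}
g_3(x+X_r)=g_1(x)+X_r,\qquad g_3(y+Y_r)=g_2(y)+Y_r,\\
g_3(\Theta_r(x,y))=\Theta_r(g_1(x),g_2(y)).
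\end{gathered}\tag{8}
$$

Set $x_0=-X_{1/2}$ and $y_0=-Y_{1/2}$. Then for all $u$,

$$
g_1(u+x_0)=g_3(u)+x_0,\qquad g_2(u+y_0)=g_3(u)+y_0.\tag{9}
$$

Consider the closed subgroup $D=\{d:\ g_3(u+d)=g_3(u)+d\text{ for all }u\}$ of $\mathbb R$. By (8) and (9), $x_0+X_r\in D$ for all $r$. For $d\in D$, they also give

$$
g_3\big(u+\Theta_r(x_0,y_0+d)\big)=\Theta_r\big(g_3(u)+x_0,\ g_3(u)+y_0+d\big)=g_3(u)+\Theta_r(x_0,y_0+d),
$$

so $\Theta_r(x_0,y_0+d)\in D$. A random variable whose quantiles all lie in $D$ lies in $D$ almost surely. Hence, for each $d\in D$,

$$
\Theta(x_0,y_0+d)-(x_0+X)\in D\quad\text{almost surely.}
$$

This difference is strictly positive. Taking $d=0$ shows that $D\ne\{0\}$. Taking a sequence $d\to-\infty$ in $D$ then shows that $D$ has arbitrarily small positive elements. So $D=\mathbb R$.

Thus $g_3$ is translation by $g_3(0)=h_3^{-1}(t)$, and by (9) so are $g_1$ and $g_2$. Since $t$ was arbitrary, $h_k(u+v)=h_k(u)+h_3(v)$ for all $u,v$ and $k\le3$. Setting $u=0$ gives $h_1=h_2=h_3$. This function is additive and increasing, so it equals $\lambda u$ for some $\lambda>0$. Any other cage can take the place of cage 2. ∎

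## Appendix B. Proof of Theorem 1

Let $G,G_1,G_2,\dots$ be independent standard Gumbel variables. Their characteristic function $\gamma(s)=\Gamma(1-is)$ has no zeros. We use three standard facts.

- **(F1)** For $p_k\ge0$, $\sum_k p_k^{1/\alpha}S_k\overset d=(\sum_kp_k)^{1/\alpha}S$.
- **(F2)** $G\overset d=\alpha(G+\log S)$.
- **(F3)** For $\tau>0$, $\max_k(y_k+\tau G_k)\overset d=\tau\log\sum_ke^{y_k/\tau}+\tau G$. Index $k$ attains the maximum with probability $e^{y_k/\tau}/\sum_je^{y_j/\tau}$.

The first two follow from the Laplace transform of $S$. Fact (F2) is the identity behind the nested logit model (Cardell, 1997; Galichon, 2022).

**(c) implies (b), and equality of means.** Given $Q=p$, the twin's beliefs can be represented as

$$
Q'_k=\frac{p_k^{1/\alpha}S_k}{\sum_jp_j^{1/\alpha}S_j}.\tag{10}
$$

Let $\ell$ be the log odds of $E$ under $p$. By (F1), its log odds under $Q'$ are distributed as $\ell/\alpha+\log(S_1/S_2)$. An attentive twin therefore picks $E$ over its complement with probability

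$$
\Pr\{\alpha(L'+\log(S_2/S_1))\le\ell\}=\Pr\{L\le\ell\}.
$$

So for every probability vector $p$ with $0<p(E)<1$,

$$
\mathbb E\,\Phi'(2Q'(E)-1)=\Phi(2p(E)-1).\tag{11}
$$

Averaging over $p$ gives (b). By (F3), $\mathbb E Q'_k$ is the probability that $k$ maximizes $\log p_j+\alpha(\log S_j+G_j)$. By (F2) and (F3),

$$
\mathbb E Q_k'=p_k.\tag{12}
$$

Hence the mean posteriors coincide. That (b) implies (a) is immediate.

**(a) implies (c).** By Lemma 1, after exchanging the subjects if necessary, $w'=w^{1/\alpha}$ with $\alpha\in(0,1]$. Measure both thresholds on the scale $m=\log w$, so that the second subject has $\beta=1/\alpha$ in (4). By (5), $\Phi(-1)=\Phi'(-1)$, $a=a'$, and $\Theta_k\overset d=\Theta_k'$ for $k\in\{1,3\}$ and all $m$.

Add an independent Gumbel variable to each threshold. Using (F3) on the left, and (F2) and (F3) on the right,

$$
\max_{j\ne k}\big(m_j+\nu_j-\nu_k+G_j+L\big)\overset d=
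\max_{j\ne k}\big(m_j+\alpha[\nu_j'-\nu_k'+G_j+L'+\log S]\big).
$$

As a function of $(-m_j)_{j\neq k}$, the probability that either maximum is at most zero is a joint distribution function. Therefore

$$
(\nu_j-\nu_k+G_j+L)_{j\ne k}\overset d=\alpha\,(\nu_j'-\nu_k'+G_j+L'+\log S)_{j\ne k}.\tag{13}
$$

Let $\psi,\psi'$ be the characteristic functions of $\nu,\nu'$ on $H=\{\xi\in\mathbb R^K:\sum_j\xi_j=0\}$. Let $\varphi,\varphi'$ be those of $L,L'$. By (F2), that of $\alpha\log S$ is $\chi(s)=\gamma(s)/\gamma(\alpha s)$. Equation (13) says that on $H$,

$$
\psi(\xi)\varphi(-\xi_k)\prod_{j\ne k}\gamma(\xi_j)
=\psi'(\alpha\xi)\varphi'(-\alpha\xi_k)\chi(-\xi_k)\prod_{j\ne k}\gamma(\alpha\xi_j).
$$

Divide by the last product and multiply by $\chi(\xi_k)$ to get

$$
\psi_1(\xi)\,\varphi(-\xi_k)=\psi_2(\xi)\,\varphi_2(-\xi_k),\qquad k\in\{1,3\}.\tag{14}
$$

Here $\psi_1(\xi)=\psi(\xi)\prod_j\chi(\xi_j)$, $\psi_2(\xi)=\psi'(\alpha\xi)$, and $\varphi_2(s)=\varphi'(\alpha s)\chi(s)\chi(-s)$. These are the characteristic functions of $(\nu_j+\alpha\log S_j)_j$, of $\alpha\nu'$, and of $\alpha(L'+\log(S_1/S_2))$.

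Take $\xi=(s,-s,0,\dots,0)$. With $k=3$, (14) gives $\psi_1(\xi)=\psi_2(\xi)$, and this value is nonzero for small $s$. With $k=1$, it then gives $\varphi=\varphi_2$ near zero.

Since $e^{|L|}\le2/(1-|\varepsilon|)$, condition (3) makes $\varphi$ and $\varphi'$ analytic in a strip around the real axis. The same holds for $\chi$. Hence $\varphi=\varphi_2$ on $\mathbb R$, and its real zeros are isolated. Now (14) gives $\psi_1=\psi_2$ on a dense subset of $H$, and so on all of $H$ by continuity. These two equalities are the remaining requirements of Definition 5. ∎

## Appendix C. Proofs of Theorem 2 and Corollary 1

Fix $\alpha\in(0,1)$ and a finite measure $\mu$ on $(-1,1)$. For a probability vector $p=(p_1,p_2,p_3)$ with $p_1,p_2>0$, define $Q'$ by (10) and set

$$
U(p)=\int\Pr\{Q_1'-Q_2'\ge t\}\,\mu(dt),\qquad \Delta(p)=U(p)-U(p^\circ),
$$

where $p^\circ=(p_1+p_3/2,\ p_2+p_3/2,\ 0)$.

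Lamperti (1958) showed that $(S_2/S_1)^\alpha$ has density $\frac{\sin\pi\alpha}{\pi\alpha}(r^2+2r\cos\pi\alpha+1)^{-1}$ on $r>0$; see James (2010, equation (1.1) and Proposition 2.3). Its distribution function is therefore $(\pi\alpha)^{-1}\arg(1+re^{i\pi\alpha})$.

The event $Q_1'-Q_2'\ge t$ is

$$
(t-1)p_1^{1/\alpha}S_1+(t+1)p_2^{1/\alpha}S_2+t\,p_3^{1/\alpha}S_3\le0.
$$

Collect the positive and the negative terms using (F1). This gives

$$
U(p)=\frac1{\pi\alpha}\int\arg\Big(\sum_{k=1}^3p_kc_k(t)\Big)\mu(dt),\tag{15}
$$

where $c_1=(t-1)^\alpha$, $c_2=(t+1)^\alpha$, $c_3=t^\alpha$, and $x^\alpha=e^{i\pi\alpha}|x|^\alpha$ for $x<0$. In particular, $U$ and $\Delta$ are bounded and continuous.

**Lemma 2.** *If $\int(1-|t|)^{-\delta}\mu(dt)<\infty$ with $\delta\in(0,1)$, then $|\Delta(p)|\le Cp_3^\delta$ for some constant $C$.*

*Proof.* Since $\Delta$ is bounded, we may assume $p_3\le1/2$. Each nonzero $c_k$ has argument $0$ or $\pi\alpha$. Hence every $q$ on the segment from $p^\circ$ to $p$ satisfies

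$$
\Big|\sum_kq_kc_k\Big|\ge\cos(\pi\alpha/2)\sum_kq_k|c_k|\ge\tfrac12\cos(\pi\alpha/2)(1-|t|)^\alpha.
$$

Along this segment the sum travels a distance of at most $3p_3$. Its argument, divided by $\pi\alpha$, thus changes by at most

$$
\min\{1,\ C_1p_3(1-|t|)^{-\alpha}\}\le(C_1p_3)^\delta(1-|t|)^{-\delta},
$$

where $C_1$ depends only on $\alpha$. Integrate against $\mu$. ∎

**Lemma 3.** *Let $g$ be continuous on $\mathbb R^2$ with $|g(y)|\le C(1+e^{y_1}+e^{y_2})^{-\delta}$ for some $\delta>0$. If a random vector $V$ satisfies $\mathbb E g(y+V)=0$ for all $y$, then $g=0$.*

*Proof.* Let $f$ be the density of $Z-V$, with $Z$ an independent standard normal vector. Then $f*g=0$. Wiener's theorem states that if $f\in L^1$, $g\in L^\infty$ and $f*g=0$, then the support of the distribution $\hat g$ lies in the zero set of $\hat f$ (Rudin, 1991, Theorem 9.3). Since $\hat f(0)=1$, $\hat g$ vanishes on a ball of some radius $2r$ about zero.

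Choose a nonzero Schwartz function $k$ whose Fourier transform is supported in the ball of radius $r$. Then

$$
T(\xi)=\int g(y)k(y)e^{-i\xi\cdot y}\,dy
$$

vanishes for $|\xi|<r$. Fix a real $\xi_2$. Because $e^{\delta y_1}g(y)$ is bounded, $T(\cdot,\xi_2)$ is continuous on $0\le\operatorname{Im}\xi_1\le\delta$ and holomorphic inside this strip. If $|\xi_2|<r$, it vanishes on a real interval, so it vanishes identically by Schwarz reflection.

Thus $T=0$ on $\mathbb R\times(-r,r)$. The same argument in the second variable gives $T=0$ on $\mathbb R^2$, so $gk=0$. Since $k$ is real analytic, it is nonzero on a dense set. Hence $g=0$. ∎

**Lemma 4.** *If $\Delta(p)=0$ for all strictly positive $p$, then $\mu$ is a multiple of Lebesgue measure.*

*Proof. Step 1: moment conditions.* Define the bounded functions

$$
u=\frac{c_1-c_2}{c_1+c_2},\qquad n=1-\frac{2c_3}{c_1+c_2}
$$

on $(-1,1)$. With $x=p_1-p_2$ and $r=p_3$,

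$$
\sum_kp_kc_k=\tfrac12(c_1+c_2)(1+xu-rn).
$$

By hypothesis, (15) does not depend on $r$. Differentiating at $r=0$ gives $\operatorname{Im}\int n/(1+xu)\,d\mu=0$ for small real $x$. Expanding in $x$,

$$
\operatorname{Im}\int n\,u^j\,d\mu=0,\qquad j=0,1,2,\dots\tag{16}
$$

*Step 2: analytic extension.* Put $\zeta=i\pi+\log\frac{1-t}{1+t}$. Then

$$
\frac{c_1}{c_2}=e^{\alpha\zeta},\qquad
c_1+c_2=2e^{i\pi\alpha/2}(1-t^2)^{\alpha/2}\cosh\frac{\alpha\zeta}2,\qquad
\cosh\frac\zeta2=\frac{-it}{\sqrt{1-t^2}}.
$$

With the principal branch of the power, it follows that

$$
u=\tanh\frac{\alpha\zeta}2,\qquad n=1-\frac{(\cosh(\zeta/2))^\alpha}{\cosh(\alpha\zeta/2)}.
$$

On the strip $|\operatorname{Im}\zeta|\le\pi$ we have $\operatorname{Re}\cosh(\zeta/2)\ge0$ and $\cosh(\alpha\zeta/2)\ne0$. These formulas therefore extend $u$ and $n$ continuously to the strip and holomorphically to its interior. Both extensions commute with complex conjugation. As $\operatorname{Re}\zeta\to\pm\infty$, we have $u\to\pm1$ and $n\to1-2^{1-\alpha}$, uniformly in $\operatorname{Im}\zeta$.

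The map $u$ takes the strip, with its two ends adjoined, homeomorphically onto a compact region $\Omega$, and it is conformal inside. The boundary of $\Omega$ consists of two conjugate circular arcs from $-1$ to $1$. The interval $-1<t<1$ corresponds to the open upper arc. Let $\mathcal A$ be the algebra of functions continuous on $\Omega$ and holomorphic in its interior. Viewed as a function of $u$, $n$ belongs to $\mathcal A$.

*Step 3: the only zero of $n$ in $\Omega$ is a double zero at $u=0$.* At $u=\pm1$, $n=1-2^{1-\alpha}\ne0$. A zero on the upper arc would require $c_1+c_2=2c_3$. For $t\ge0$ this fails because only $c_1$ is nonreal. For $t<0$ it fails because only $c_2$ is nonreal after multiplication by $e^{-i\pi\alpha}$. Conjugation handles the lower arc.

In the open strip put $v=\tanh(\zeta/2)$, so that $v^2\notin[1,\infty)$. Since $1\pm v=e^{\pm\zeta/2}/\cosh(\zeta/2)$,

$$
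\frac{2\cosh(\alpha\zeta/2)}{(\cosh(\zeta/2))^\alpha}\;n=(1+v)^\alpha+(1-v)^\alpha-2.
$$

Apply the formula $x^\alpha=\frac{\sin\pi\alpha}\pi\int_0^\infty\frac{x}{x+s}s^{\alpha-1}ds$, valid for $x\notin(-\infty,0]$. The right side becomes

$$
-\frac{2\sin\pi\alpha}{\pi}\,v^2\int_0^\infty\frac{s^\alpha\,ds}{(1+s)\big((1+s)^2-v^2\big)}.
$$

The integral is positive if $v^2$ is real, and has nonzero imaginary part otherwise. So the only zero is the double zero at $v=0$, that is, at $u=0$.

*Step 4: conclusion.* Transport $\mu$ to the upper arc and subtract its mirror image on the lower arc. Call the result $\mu^*$. It is a real signed measure on $\partial\Omega$ of total mass zero. Equation (16) says that $\int nu^j\,d\mu^*=0$ for all $j\ge0$.

The complement of $\Omega$ is connected. By Mergelyan's theorem, polynomials are uniformly dense in $\mathcal A$. By the Walsh–Lebesgue theorem, their real parts are uniformly dense in the real continuous functions on $\partial\Omega$. Both theorems are in Gamelin (1969, Chapter II). Step 3 shows that $u^j/n\in\mathcal A$ for $j\ge2$, so

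$$
\int u^j\,d\mu^*=0\qquad\text{for }j=0\text{ and all }j\ge2.\tag{17}
$$

Lebesgue measure $\mu_0$ on $(-1,1)$ also satisfies the hypothesis of the lemma, because (12) gives $U(p)=1+p_1-p_2$ in that case. So (17) holds for $\mu_0^*$. Moreover, $\int u\,d\mu_0^*=2i\int\operatorname{Im}u\,d\mu_0\ne0$, since $\operatorname{Im}u>0$ on the upper arc.

The number $\int u\,d\mu^*$ is also purely imaginary. Hence there is a real $\rho$ such that $\mu^*-\rho\mu_0^*$ annihilates every polynomial. This measure is real, so it annihilates their real parts and must vanish. Therefore $\mu=\rho\mu_0$. ∎

**Proof of Theorem 2.** By Theorem 1, we may assume that the primed subject is an $\alpha$-twin of the other. If $\alpha=1$, they are identical. Otherwise let $\mu$ be the restriction of $d\Phi'$ to $(-1,1)$, and put $p=(Q_1,Q_2,1-Q_1-Q_2)$.

Merging cages $3,\dots,K$ by (F1), the twin picks 1 over 2 with probability $\Phi'(-1)+\mathbb E U(p)$. By (11) applied to $p^\circ$, the original subject does so with probability

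$$
\mathbb E\,\Phi(p_1-p_2)=\Phi'(-1)+\mathbb E U(p^\circ).
$$

Agreement on "1 or 2" thus means that $\mathbb E\Delta(p)=0$ for all $m$.

Let $m_j\to-\infty$ for $j>3$. Define

$$
g(y)=\Delta\Big(\frac{(e^{y_1},e^{y_2},1)}{1+e^{y_1}+e^{y_2}}\Big),\qquad V=(\nu_1-\nu_3,\ \nu_2-\nu_3).
$$

Bounded convergence gives $\mathbb E g(y+V)=0$ for all $y$. Lemmas 2 and 3 give $g=0$, and Lemma 4 shows that $\Phi'$ is affine on $(-1,1)$. Equivalently, $L'$ is standard logistic, so $L'\overset d=G_1-G_2$. By (F2) and Definition 5, $L$ is standard logistic too. Hence $\Phi=\Phi'$ on $(-1,1)$, which is (ii).

Conversely, let $\Phi$ be affine on $(-1,1)$. By (F2), Definition 5 is satisfied with $\Phi'=\Phi$ for every $\alpha$. Choice probabilities then depend only on mean beliefs, which coincide by (12). ∎

**Proof of Corollary 1.** The logistic and step functions satisfy (3) and are not affine, so Theorem 2 applies.

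Now let $\sigma>0$. If $m$ is replaced by $m+i\theta$, then $Q_k$ becomes $Q_ke^{i\theta_k}/\sum_jQ_je^{i\theta_j}$. For small $\theta$ this differs from $Q_k$ by $O(|\theta|)$, uniformly in $m$ and $\nu$. Since $\Lambda(\cdot/\sigma)$ is holomorphic near $[-1,1]$, the decision rule is real analytic in $\log z$. It is also invariant to a common rescaling of $z$. An open set of priors therefore determines it everywhere.

In the normal case, the variance of $\nu_1-\nu_2$ gives $\eta$, and its means at the two samples give $\beta_0$ and $\beta_1$. ∎

## Appendix D. Proofs for Section 5

Write $\Theta=\Theta_3$. From (4),

$$
\frac{\partial\Theta}{\partial x}=\Lambda\big(\beta(x-y)+\nu_1-\nu_2\big)=\frac{Q_1}{Q_1+Q_2},\qquad
\Theta(x+h,y+h)=\Theta(x,y)+h.\tag{18}
$$

**Proof of Theorem 3.** (a) By (5), $N(x,y,c)=\Pr\{\varepsilon\ge1\}+a\Pr\{\Theta(x,y)>c\}$. By Tonelli's theorem and (18), the numerator in (6) is

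$$
a\,\mathbb E[\Theta(x+h,y)-\Theta(x,y)]=a\int_0^hb(x-y+t)\,dt,
$$

and the denominator is $ah$. This proves (6). Since $b$ is continuous, letting $h\to0$ recovers it.

If two populations agree, Lemma 1 gives $w'=w^\lambda$. Replacing $(w',\beta')$ by $(w,\lambda\beta')$ does not change the beliefs of the second population. Both populations then have the same function $N$, and hence the same $b$.

(b) Take a subject with affine $\Phi$ and nonrandom $\nu$, chosen so that $Q_1/(Q_1+Q_2)=p$ at a given $z$. By Theorem 2, she has an $\alpha$-twin who agrees with her on all questions for every $\alpha<1$. That twin's log odds of cage 1 against cage 2 are

$$
\frac1\alpha\Big[\log\frac p{1-p}+\alpha\log\frac{S_1}{S_2}\Big].
$$

As $\alpha\to0$, $\chi(s)\to\gamma(s)$, so $\alpha\log(S_1/S_2)$ converges in distribution to a standard logistic variable. The twin's belief therefore converges in distribution to a Bernoulli variable with mean $p$. Identification requires $g(p)=pg(1)+(1-p)g(0)$, and $p\in(0,1)$ was arbitrary. ∎

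**Proof of Proposition 1.** Let $\Theta^{(0)}\le\Theta^{(1)}\le\Theta^{(2)}=\Theta^{(0)}+h$ be the thresholds in the three arms. Let $[\cdot]_R$ denote truncation to $[-R,R]$. For $j=1,2$, define $\hat D_j=2R(\hat N_j-\hat N_0)/(ah)$. Then

$$
\mathbb E\hat D_j=h^{-1}\,\mathbb E\big([\Theta^{(j)}]_R-[\Theta^{(0)}]_R\big).
$$

Truncation has no effect when $\Theta^{(0)}\in[-R,R-h]$, and otherwise changes the difference by at most $h$. So $\mathbb E\hat D_1$ is within $\kappa$ of $B$, and $\mathbb E\hat D_2$ is within $\kappa$ of 1.

By Hoeffding's inequality, all three $\hat N_j$ are within $u/\sqrt n$ of their means with probability at least $1-6e^{-2u^2}$. On that event, $|\hat D_1-B|$ and $|\hat D_2-1|$ are at most $r=\kappa+4Ru/(ah\sqrt n)$. If $r\le1/2$, then $|\hat D_1/\hat D_2-B|\le2r/(1-r)\le4r$, and truncation to $[0,1]$ cannot increase the error. If $r>1/2$, the bound $|\hat B-B|\le4r$ is trivial. ∎

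**Proof of Theorem 4.** Fix a realization of $(\beta,\nu,\varepsilon)$. Let $q(x)=Q_1/(Q_1+Q_2)$, and let $q^*(x)$ be its Bayesian counterpart. Let $\Theta(x)$ be the realized threshold, taken to be $\pm\infty$ for an inattentive response.

The answer differs from the Bayesian answer when $c$ lies between $\Theta(x)$ and $\Theta^*(x)$. Each such answer lowers the win probability by $|2\Pi_3-1|=\tanh(|c-\Theta^*(x)|/2)$. By the assumptions on the design, the total loss from this realization is at least $C_0\mathcal R$, where $C_0>0$ depends only on the design and

$$
\mathcal R=\int_I\min\{1,(\Theta-\Theta^*)^2\}\,dx.
$$

Since $1-\omega_P\ge W^*-W_P$, it suffices to prove $\|q-q^*\|^2\le M_0\mathcal R$ uniformly over realizations, where the norm is that of $L^2(I)$. For inattentive responses this holds with $M_0=1$.

For attentive responses,

$$
\Theta(x)=\beta^{-1}\log(1+e^{\beta x+v})+u,\qquad q(x)=\frac{d\Theta}{dx}=\Lambda(\beta x+v),
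$$

for some parameter $\theta=(\beta,v,u)$. The Bayesian threshold has this form with $\theta^*=(1,v^*,u^*)$.

Suppose there is a sequence with $\|q_n-q^*\|^2>n\mathcal R_n$. The left side is bounded, so $\mathcal R_n\to0$. The functions $\Theta_n-\Theta^*$ are 1-Lipschitz, so they tend to zero uniformly on $I$. By convexity, $q_n\to q^*$ in the interior of $I$. Hence $(\beta_n,v_n)\to(1,v^*)$, and then $u_n\to u^*$.

The smooth map $\theta\mapsto\Theta\in L^2(I)$ has an injective derivative at $\theta^*$. Indeed, suppose the derivative in direction $(d_1,d_2,d_3)$ vanishes. Differentiating in $x$ gives $(d_1x+d_2)\Lambda'(x+v^*)=0$ on $I$, so $d_1=d_2=0$, and then $d_3=0$. Thus, for large $n$ and some positive constants $C_1,C_2$,

$$
\mathcal R_n=\|\Theta_n-\Theta^*\|^2\ge C_1|\theta_n-\theta^*|^2\ge C_2\|q_n-q^*\|^2.
$$

This contradicts the choice of the sequence. ∎
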